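\documentclass{article}

\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsthm,amsmath,amsfonts}

\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Opt}{Opt}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{A sharp consistency condition for the ensemble transform method with arbitrary priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Data assimilation often involves priors that are concentrated on, or very near, sets of low dimension. The ensemble transform method carries out Bayesian inference for $M$ points in $\R^N$ by solving a discrete transportation problem and averaging. Existing consistency proofs require the limiting prior and posterior to be optimally coupled by a map, which can fail for such priors. We prove consistency for all priors and posteriors with finite second moments, under a condition on the ensemble alone: the densities of its members may depend on $M$ and grow at any rate $o(M^{2/(N-1)})$. This rate is optimal. In particular, Gaussian perturbations of size $\eps_M\to0$ make the method consistent for all priors if and only if $\eps_MM^{2/(N-1)}\to\infty$. On any closed $k$-dimensional submanifold the corresponding condition is $\eps_MM^{2/k}\to\infty$. Without perturbations, the method is inconsistent there for every sufficiently informative observation, even if the samples are independent.
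\end{abstract}

\noindent {\bf AMS(MOS) subject classifications.} 65C05, 62M20, 93E11, 62F15, 49Q22

\section{Introduction}

We study the large ensemble limit of the ensemble transform (ET) method of \citet{reich13} for Bayesian inference and filtering. The method couples a prior ensemble optimally to its importance weighted version and replaces each member by the mean of the points to which it sends mass. Theorem 1 of \citet{reich13} states that, for independent samples from a fixed probability density function (PDF), this transformation converges to the optimal map from the prior to the posterior. \citet{myers21} extended the theorem to general convergent ensembles, assuming that the limiting optimal coupling is unique and is induced by a sufficiently regular map. \citet{corenflos21} obtained error bounds when that map is Lipschitz. More recent work analyzes modified algorithms, based on entropic transport \citep{zhao26} or on optimizing the locations of the new members \citep{li26}.

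The three consistency results just described all rest on the existence of a limiting map. Such a map exists if the prior has a PDF \citep{brenier91,mccann95}, but it need not exist for a prior on a circle or a sphere \citep{gangbo00}. Priors of this kind arise on limit cycles and invariant tori, and from conservation laws. These results do not decide whether the ET method then approximates the posterior. Nor do they say how large the ensemble must be when the prior has a PDF but is nearly singular.

We remove the assumption of a limiting map. Theorem \ref{thm:main} gives consistency for an arbitrary limiting prior, provided that the conditional PDFs of the members, or just those of their individual coordinates, are of size $o(M^{2/(N-1)})$. Independent sampling from a fixed PDF is a special case, and the statement becomes false if $o$ is replaced by $O$. We deduce exactly how much additive noise makes the method consistent, both for general priors and on each closed submanifold. Such noise is commonly used to keep an ensemble diverse \citep{gordon93,acevedo17}, and \citet{chu26} study its size in the different setting of neural transport solvers. Our lower bounds show that the unperturbed ET method can be biased in the limit $M\to\infty$, as the ensemble Kalman filter is. We are not aware of an earlier proof of this, or of consistency in the absence of a limiting map.

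The upper bounds combine two classical facts with a standard union bound. One is that the kinks of a convex function lie on graphs of differences of convex functions \citep{zajicek79}, which was used in optimal transportation by \citet{gangbo96}. The other is the entropy estimate of \citet{bronshtein76}. The lower bounds use a discrete version of an observation of \citet{gangbo00}, see also \citet{mccann11}: a point of a convex surface is also coupled to the point reached from its image along the outer normal direction.

Section \ref{sec2} describes the method and reduces consistency to a bound on the variance lost by averaging. Section \ref{sec3} contains the main theorem. Section \ref{sec4} treats priors on manifolds and proves that the conditions are sharp. The consequences for the ET filter are drawn in Section \ref{sec5}.

\section{Bayesian inference and the ensemble transform} \label{sec2}

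Throughout, $N\ge2$, and $W_2$ is the quadratic Wasserstein distance on the set ${\cal P}_2$ of probability measures with finite second moment. Convergence in $W_2$ is equivalent to convergence of the integrals of all continuous functions of at most quadratic growth \citep{villani09}. A prior $\mu$ on $\R^N$ and a likelihood $L(x)=\pi_Y(y_0|x)$ determine the posterior
\[
\nu=\rho\,\mu,\qquad \rho=L\Big/\int L\,d\mu .
\]
We assume $\mu,\nu\in{\cal P}_2$ and write $\Opt(\mu,\nu)$ for the set of their optimal couplings under the cost $|x-y|^2$.

For each $M$ let $x_1,\ldots,x_M$ be a random forecast ensemble, whose joint law may depend on $M$. Put
\[
\mu_M=\frac1M\sum_j\delta_{x_j},\qquad \nu_M=\sum_iw_i\delta_{x_i},\qquad w_i=\frac{L(x_i)}{\sum_jL(x_j)} .
\]
Our standing assumption is that importance sampling works:
\begin{equation}\label{A}
W_2(\mu_M,\mu)+W_2(\nu_M,\nu)\to0\quad\mbox{in probability.}
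\end{equation}
For independent samples from $\mu$ this is the law of large numbers. We call $L$ \emph{regular} if it is bounded, continuous and positive. For regular $L$, convergence of $\nu_M$ follows from that of $\mu_M$.

Let ${\bf T}=(t_{ij})$ minimize $\sum_{ij}t_{ij}|x_i-x_j|^2$ subject to $t_{ij}\ge0$, $\sum_it_{ij}=1/M$ and $\sum_jt_{ij}=w_i$. All our results hold for every measurable choice of minimizer. The ET method returns the analysis ensemble
\[
a_j=\sum_ip_{ij}x_i,\qquad p_{ij}=Mt_{ij}.
\]
Set $\Gamma_M=M^{-1}\sum_j\delta_{(x_j,a_j)}$ and $\hat\nu_M=M^{-1}\sum_j\delta_{a_j}$. We call the method \emph{consistent} if
\[
\inf_{\gamma\in\Opt(\mu,\nu)}W_2(\Gamma_M,\gamma)\to0\quad\mbox{in probability.}
\]
This implies $W_2(\hat\nu_M,\nu)\to0$. If $\mu$ has a PDF, it says that the empirical graph of $x_j\mapsto a_j$ converges to the graph of the optimal map, which is the conclusion of \citet{reich13}.

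The measures $\nu_M$ and $\hat\nu_M$ have the same mean, and their total variances differ by
\begin{equation}\label{V}
V_M=\sum_{i,j}t_{ij}|x_i-a_j|^2=\int|x|^2d\nu_M-\int|x|^2d\hat\nu_M .
\end{equation}
The last statement of the following lemma is essentially the known result \citep{reich13,myers21}.

\begin{lemma}\label{lem:V}
Under (\ref{A}) the following are equivalent, all limits being in probability: (a) $V_M\to0$; (b) the ET method is consistent; (c) $\hat\nu_M\to\nu$ weakly. They hold if $\Opt(\mu,\nu)$ consists of a single coupling and this coupling is induced by a map $\Psi$.
\end{lemma}

\begin{proof}
By passing to almost surely convergent subsequences we may treat the ensembles as deterministic. The couplings $\gamma_M=\sum_{ij}t_{ij}\delta_{(x_j,x_i)}$ are relatively compact in $W_2$, since their marginals converge. Their costs converge to $W_2^2(\mu,\nu)$, so all limit points lie in $\Opt(\mu,\nu)$. As $W_2^2(\Gamma_M,\gamma_M)\le V_M$, (a) implies (b), and (b) clearly implies (c). Jensen's inequality gives
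$\int(|x|^2-R)_+d\hat\nu_M\le\int(|x|^2-R)_+d\nu_M$ for every $R$. Hence (c) implies convergence of second moments, and (a) follows from (\ref{V}). In the last case, every bounded continuous $g:\R^N\to\R^N$ satisfies
\[
V_M\le\int|y-g(x)|^2d\gamma_M\to\int|\Psi-g|^2d\mu,
\]
and the limit can be made arbitrarily small.
\end{proof}

By linear programming duality there are numbers $\psi_i$ such that, whenever $t_{ij}>0$, the maximum in
\[
\phi_\infty(x)=\max_i\{\langle x,x_i\rangle-\psi_i\}
\]
at $x=x_j$ is attained by $i$. Thus the subdifferential $\partial\phi_\infty(x_j)$ contains these points $x_i$ and their mean $a_j$. Monotonicity of the subdifferential gives
\begin{equation}\label{mono}
\langle x_l-x_j,a_l-a_j\rangle\ge0,\qquad\mbox{and}\qquad\langle x_l-x_j,x_i-a_j\rangle\ge0\quad\mbox{if }t_{il}>0 .
\end{equation}

Let ${\cal C}_R$ be the set of convex $R$-Lipschitz functions on $\R^N$ that vanish at the origin, and write $d_\phi(x)=\diam\partial\phi(x)$. For all $R>0$ and $J\subset\{1,\ldots,M\}$ we have
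\begin{equation}\label{trunc}
V_M\le\sup_{\phi\in{\cal C}_R}\frac1M\sum_{j\in J}d_\phi(x_j)^2+4R^2\,\frac{M-|J|}{M}+4\int_{|x|>R}|x|^2d\nu_M .
\end{equation}
Indeed, define $\phi$ like $\phi_\infty$ but using only the indices with $|x_i|\le R$, and put $\phi=0$ if there are none. Then $\phi-\phi(0)\in{\cal C}_R$. Choose $b_j\in\partial\phi(x_j)$, so that $|b_j|\le R$ and $V_M\le\sum t_{ij}|x_i-b_j|^2$. If $t_{ij}>0$ and $|x_i|\le R$, then $x_i\in\partial\phi(x_j)$ and $|x_i-b_j|\le d_\phi(x_j)\le2R$. If $|x_i|>R$, then $|x_i-b_j|\le2|x_i|$. This proves (\ref{trunc}).

\section{Consistency for arbitrary priors} \label{sec3}

Suppose that for each $M$ there are $\sigma$-fields ${\cal F}_0\subset\cdots\subset{\cal F}_M$ such that $x_j$ is ${\cal F}_j$-measurable and has a conditional PDF $f_j$ given ${\cal F}_{j-1}$. With $e_1,\ldots,e_N$ the standard basis, define
\begin{equation}\label{q}
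q_j=\max_{1\le\ell\le N}\frac{f_j(x_j)}{1+\int_\R f_j(x_j+se_\ell)\,ds}.
\end{equation}
This number is at most $f_j(x_j)$. It is also at most the largest of the conditional densities of one coordinate of $x_j$ given ${\cal F}_{j-1}$ and the other coordinates. Our condition on the ensemble is
\begin{equation}\label{H}
\frac1M\sum_{j=1}^M\Pb\bigl(q_j>\delta M^{2/(N-1)}\bigr)\to0\qquad\mbox{for every }\delta>0 .
\end{equation}
We illustrate it by two examples.

\medskip
{\sc Example.} {\it For independent samples from a fixed PDF $\pi$, bounded or not, we have $q_j\le\pi(x_j)$ and (\ref{H}) holds. It also holds for any ensemble whose conditional PDFs are bounded by $o(M^{2/(N-1)})$.}

\medskip
{\sc Example.} {\it Let $z_1,\ldots,z_M$ be any ensemble, with any dependence, whose empirical measure converges to $\mu$ in $W_2$ in probability. Let
\begin{equation}\label{noise}
x_j=z_j+\eps_M\xi_j,\qquad\eps_M\to0,
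\end{equation}
where the $\xi_j$ are standard Gaussian vectors, independent of each other and of the $z_j$. Then (\ref{A}) holds for regular $L$. Including all $z_j$ in ${\cal F}_0$ gives $q_j\le1/\eps_M$. So (\ref{H}) holds if $\eps_MM^{2/(N-1)}\to\infty$. Here $\mu$ can be any element of ${\cal P}_2$.}

\medskip
We use the following theorem of \citet{bronshtein76}; see also \citet{guntuboyina13}. Consider the convex functions on a fixed cube in $\R^n$ with a given uniform bound and a given Lipschitz constant. For every $\eta>0$, this class has an $\eta$-net in the supremum norm with at most $\exp(C\eta^{-n/2})$ elements. We apply the theorem to the surfaces on which $\phi$ has a kink, which lowers the dimension from $N$ to $N-1$.

\begin{lemma}\label{lem:kinks}
Let $R,B>0$ and $J=\{j:|x_j|\le R,\ q_j\le B\}$. There is a constant $C=C(N,R)$ such that
\[
\E\sup_{\phi\in{\cal C}_R}\frac1M\sum_{j\in J}d_\phi(x_j)^2\le C\left(\frac{B}{M^{2/(N-1)}}\right)^{\frac{N-1}{N+1}} .
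\]
\end{lemma}

\begin{proof}
Put $n=N-1$. The projection of $\partial\phi(x)$ onto the $\ell$th axis is an interval $I_\ell(x)\subset[-R,R]$, and $d_\phi(x)^2\le\sum_\ell|I_\ell(x)|^2$. Any subinterval of $[-R,R]$ of length $\lambda>0$ contains an interval $[\alpha,\alpha+\delta]$ with $\delta\in\{R,R/2,R/4,\ldots\}$, $\alpha\in\delta\mathbb Z$ and $\delta>\lambda/4$. Hence
\begin{equation}\label{dyadic}
d_\phi(x)^2\le16\sum_{\ell,\delta,\alpha}\delta^2\,{\bf 1}\{[\alpha,\alpha+\delta]\subset I_\ell(x)\},
\end{equation}
with $2R/\delta$ values of $\alpha$ for each $\delta$.

Fix $\ell,\delta,\alpha$, and write $x=(\tilde x,s)$, where $s$ is the $\ell$th coordinate. For $|\beta|\le R$ the function
\[
u_\beta(\tilde x)=\min_{|s|\le R}\{\phi(\tilde x,s)-\beta s\}
\]
is convex, $R$-Lipschitz and bounded by $(\sqrt N+1)R^2$ on $[-R,R]^n$. If $|x|\le R$ and $\beta\in I_\ell(x)$, the $\ell$th coordinate of $x$ attains the minimum. Therefore $[\alpha,\alpha+\delta]\subset I_\ell(x)$ implies
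\[
u_\alpha(\tilde x)-u_{\alpha+\delta}(\tilde x)=\delta s .
\]
Approximate $u_\alpha$ and $u_{\alpha+\delta}$ by elements $u,u'$ of a deterministic $\eta$-net. The number of $j\in J$ with $[\alpha,\alpha+\delta]\subset I_\ell(x_j)$ is then at most
\[
Z_{u,u'}=\sum_j{\bf 1}\{j\in J,\ |u(\tilde x_j)-u'(\tilde x_j)-\delta s_j|\le2\eta\}.
\]

Fix $u,u'$. For given $\tilde x_j$, the $j$th event restricts $s_j$ to an interval of length $4\eta/\delta$. On this event, (\ref{q}) gives $f_j(x_j)\le B(1+\tilde f_j(\tilde x_j))$, where $\tilde f_j$ is the marginal of $f_j$. Integrating over $\tilde x_j\in[-R,R]^n$, we see that its conditional probability given ${\cal F}_{j-1}$ is at most
\[
p=4\bigl((2R)^n+1\bigr)B\eta/\delta .
\]
Successive conditioning yields $\E\exp(Z_{u,u'})\le\exp(2Mp)$. By Jensen's inequality,
\[
\frac1M\E\max_{u,u'}Z_{u,u'}\le\frac1M\log\sum_{u,u'}\E e^{Z_{u,u'}}\le C\left(\frac{\eta^{-n/2}}M+\frac{B\eta}\delta\right).
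\]
For $\eta=(\delta/(BM))^{2/(n+2)}$ the right side is a constant times $(BM^{-2/n}/\delta)^{n/(n+2)}$. Insert this into (\ref{dyadic}). The remaining sum is a multiple of $\sum_\delta\delta^{2/(n+2)}$, which is finite.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\mu,\nu\in{\cal P}_2$ be any prior and posterior. If (\ref{A}) and (\ref{H}) hold, then the ET method is consistent. In particular, $W_2(\hat\nu_M,\nu)\to0$ in probability. Moreover, if $|x_j|\le R$ and $q_j\le B$ almost surely for all $j$, then for every $M$ and every likelihood
\begin{equation}\label{rate}
\E V_M\le C(N,R)\,B^{\frac{N-1}{N+1}}M^{-\frac2{N+1}} .
\end{equation}
\end{theorem}

\begin{proof}
The bound (\ref{rate}) follows from (\ref{trunc}) and Lemma \ref{lem:kinks}. In general, apply these two results with $B=\delta M^{2/(N-1)}$ to get
\[
V_M\le D_M+\frac{4R^2}M\,\#\{j:q_j>B\}+4\int_{|x|>R}|x|^2\,d(\mu_M+\nu_M),
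\]
where $D_M\ge0$ and $\E D_M\le C(N,R)\delta^{(N-1)/(N+1)}$. The second term tends to zero in probability by (\ref{H}). By (\ref{A}), the third is at most $4\int_{|x|\ge R}|x|^2d(\mu+\nu)$ plus a term that tends to zero in probability. Letting $M\to\infty$, then $\delta\to0$, then $R\to\infty$ shows that $V_M\to0$ in probability. Lemma \ref{lem:V} completes the proof.
\end{proof}

If $g$ has a $1$-Lipschitz gradient, Taylor expansion about the points $a_j$ gives $|\int g\,d\hat\nu_M-\int g\,d\nu_M|\le V_M/2$. So (\ref{rate}) bounds the error that the transform adds to importance sampling, with no assumption on an optimal map.

\section{Priors on manifolds and sharpness of the condition} \label{sec4}

Let $S\subset\R^N$ be a compact embedded $C^2$ submanifold without boundary, of dimension $1\le k\le N-1$. We call a prior on $S$ \emph{nondegenerate} if its density with respect to the volume on $S$ is bounded above and away from zero. We first show that less noise suffices for ensembles on $S$.

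\begin{theorem}\label{thm:manifold}
Let the ensemble be given by (\ref{noise}) with all $z_j\in S$, and assume (\ref{A}). If $\eps_MM^{2/k}\to\infty$, then the ET method is consistent.
\end{theorem}

\begin{proof}
Write $\eps=\eps_M\le1$. By (\ref{trunc}), Lemma \ref{lem:V} and $d_\phi\le2R$, it suffices to prove
\begin{equation}\label{goal}
\E\sup_{\phi\in{\cal C}_R}\frac1M\sum_jd_\phi(x_j)\to0
\end{equation}
for each $R$. Fix $s\in(0,1)$ and put
\[
\Delta_\phi(z,u)=\sum_{\ell=1}^N\frac{\phi(z+\eps u+\eps se_\ell)+\phi(z+\eps u-\eps se_\ell)-2\phi(z+\eps u)}{\eps s}.
\]
Then $d_\phi(z+\eps u)\le\Delta_\phi(z,u)\le2NR$, and $\Delta_\phi$ is $(4NR/s)$-Lipschitz in $u$. Gaussian integration by parts shows that $G(u)=\E\phi(z+\eps\xi_1+\eps u)/\eps$ satisfies $|\partial_\ell^2G|\le R$. Thus $\E\Delta_\phi(z,\xi_1)\le NRs$ for every fixed $\phi$ and $z$.

Cover $S$ by finitely many $C^2$ charts $\chi$ defined on closed cubes in $\R^k$. A convex $R$-Lipschitz function $\phi$ is a supremum of affine functions of slope at most $R$. Hence $\phi\circ\chi+C|\cdot|^2$ is convex and Lipschitz, with constants depending only on $R$ and $S$. By Bronshtein's theorem, any uniformly bounded family of such restrictions to $S$ has an $\eta$-net with at most $\exp(C\eta^{-k/2})$ elements.

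Choose a measurable map $Q$ from $\R^N$ to a finite set ${\cal U}\subset\R^N$ with $\E|\xi_1-Q(\xi_1)|\le s^2$. Apply the entropy bound, with $\eta=\eps s^2$, to each translate $\phi(\cdot+\eps u')$ with $u'\in\{u,u\pm se_\ell:u\in{\cal U},\ \ell\le N\}$. Pick one representative for each combination of net elements that occurs. This gives deterministic $\phi_1,\ldots,\phi_m\in{\cal C}_R$ with $\log m\le C_s\eps^{-k/2}$, such that every $\Delta_\phi$ is within $8Ns$ of some $\Delta_{\phi_b}$ on $S\times{\cal U}$. The supremum in (\ref{goal}) is therefore at most
\[
\max_{b\le m}\frac1M\sum_j\Delta_{\phi_b}(z_j,\xi_j)+8Ns+\frac{8NR}{sM}\sum_j|\xi_j-Q(\xi_j)| .
\]
Condition on the $z_j$ and use Hoeffding's inequality with a union bound. The expectation is at most $Cs+C_s(M\eps^{k/2})^{-1/2}$, with $C$ independent of $s$. Let $M\to\infty$ and then $s\to0$.
\end{proof}

For the converse we consider a posterior concentrated near a point $p\in S$. We will show that a fixed fraction of the members far from $p$ receive all their weight from members that the transform sends close to $p$. Their contribution to the posterior variance is then lost. The next lemma supplies the geometry, in coordinates with $p=0$.

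\begin{lemma}\label{lem:geo}
Suppose $0\in S$, and let $y_*\in S$ have maximal norm $r_0=|y_*|$. There is $r\in(0,r_0/8]$ with the following property. For all $z\in S$ with $|z-y_*|\le r$ and all $a\in\R^N$ with $|a|\le r$, there is $y=y(z,a)\in S$ such that $|y|\ge r_0/2$ and
\begin{equation}\label{geo}
\langle z'-z,y-a\rangle\le-\tfrac14|z'-z|^2\qquad\mbox{for all }z'\in S .
\end{equation}
\end{lemma}

\begin{proof}
Since $|z'|\le|y_*|$ on $S$, the vector $y_*$ is normal to $S$ at $y_*$, and
\begin{equation}\label{far}
\langle z'-y_*,y_*\rangle\le-\tfrac12|z'-y_*|^2\qquad\mbox{for all }z'\in S .
\end{equation}
Let $P_z$ be the orthogonal projection onto the tangent space $T_zS$. The equation $P_{y_*}P_z(y-a)=0$ holds at $(z,a,y)=(y_*,0,y_*)$, where its derivative in $y\in S$ is the identity of $T_{y_*}S$. The implicit function theorem gives a continuous local solution $y(z,a)\in S$. For $z$ near $y_*$ the map $P_{y_*}$ is injective on $T_zS$, so $y-a$ is normal to $S$ at $z$.

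Take a chart $\chi$ with $\chi(0)=y_*$ and $D\chi(0)$ isometric. For $z=\chi(u)$ and $z'=\chi(u+h)$, Taylor's formula gives
\[
\langle z'-z,y-a\rangle=\tfrac12\langle D^2\chi(0)[h,h],y_*\rangle+o(|h|^2),\qquad|z'-z|=(1+o(1))|h|,
\]
as $(u,h,a)\to0$. Taking $u=0$, $a=0$ and using (\ref{far}), we find $\langle D^2\chi(0)[h,h],y_*\rangle\le-|h|^2$. So (\ref{geo}) holds for $z,z'$ in a fixed neighbourhood of $y_*$ and all small $a$. For $z'$ outside this neighbourhood, it follows from (\ref{far}) by continuity and compactness once $r$ is small.
\end{proof}

\begin{theorem}\label{thm:fail}
Let $\mu$ be a nondegenerate prior on $S$ and let $K>0$. There are $\tau,c>0$, depending only on $S$, $\mu$ and $K$, with the following property. Let the ensemble be given by (\ref{noise}), with independent samples $z_j$ from $\mu$ and $0\le\eps_M\le KM^{-2/k}$. If $L$ is regular and the posterior has total variance less than $\tau$, then
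\[
\Pb\bigl(V_M\ge c\min\nolimits_S\rho\bigr)\to1 .
\]
In particular, $\hat\nu_M$ does not converge to $\nu$.
\end{theorem}

\begin{proof}
It suffices to find, for each $p\in S$, constants $\tau_p,c_p$ that work whenever $\int|x-p|^2d\nu<\tau_p$. Indeed, finitely many balls $B(p,\sqrt{\tau_p}/2)$ cover $S$, and we can take $\tau$ to be the least of the corresponding numbers $\tau_p/8$. If $\nu$ has variance less than $\tau$, some $p'\in S$ has $\int|x-p'|^2d\nu<2\tau$, and the centre $p$ of a ball containing $p'$ has $\int|x-p|^2d\nu<\tau_p$.

We take $p=0$ and use the notation of Lemma \ref{lem:geo}. Put $\eps=\eps_M$, $\theta=1/(32r_0)$ and $\lambda=\Lambda M^{-1/k}$, where $\Lambda\ge1$ is fixed below. The constants $c_i$, $C$ and $C_i$ do not depend on $\Lambda$, $M$ or $L$, and $M$ is large.

\emph{Step 1: good sites.} Let ${\cal V}$ be a deterministic maximal $\lambda$-separated subset of $S$, and let ${\cal V}_0={\cal V}\cap B(y_*,r/2)$. Small balls of radius $t$ centred on $S$ have $\mu$-mass comparable to $t^k$, so
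\[
|{\cal V}|\le C\Lambda^{-k}M,\qquad|{\cal V}_0|\ge c_1\Lambda^{-k}M .
\]
Call $u\in{\cal V}$ \emph{good} if there is an index $j(u)$ with $|z_{j(u)}-u|\le\lambda$, and if
\begin{equation}\label{quiet}
\eps|\xi_l|\le\theta(\lambda^2+|z_l-u|^2)\qquad\mbox{for all }l .
\end{equation}
Let $Z$ be the number of sites $u$ with no $z_j$ within distance $\lambda$, plus the number of pairs $(u,l)$ violating (\ref{quiet}). At most $Z$ sites fail to be good. A violation requires both $K|\xi_l|>\theta\Lambda^2$ and $|z_l-u|<M^{-1/k}(K|\xi_l|/\theta)^{1/2}$. Hence $\E Z\le\beta(\Lambda)\Lambda^{-k}M$, where
\[
\beta(\Lambda)=Ce^{-c_2\Lambda^k}+C\,\E\bigl[|\xi_1|^{k/2}{\bf 1}\{K|\xi_1|>\theta\Lambda^2\}\bigr]\to0\qquad(\Lambda\to\infty).
\]
Since ${\cal V}$ is $\lambda$-separated, one pair $(z_l,\xi_l)$ affects at most $C(1+|\xi_l|)^{N/2}$ sites. The Efron--Stein inequality gives ${\rm Var}\,Z\le CM$. Thus $Z\le2\beta(\Lambda)\Lambda^{-k}M$ with probability tending to one.

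Let $Z'$ be the number of indices $l$ with $|a_l|>r$. By (\ref{V}), $Z'\le Mr^{-2}\int|x|^2d\nu_M$. So $Z'\le Mr^{-2}\tau_p$ with probability tending to one. Let ${\cal V}_1$ consist of the good $u\in{\cal V}_0$ such that $|a_l|\le r$ for all $l$ with $|z_l-u|\le26\lambda$. By separation,
\begin{equation}\label{V1}
|{\cal V}_1|\ge|{\cal V}_0|-Z-CZ' .
\end{equation}

\emph{Step 2: localization.} Let $u\in{\cal V}_1$, $j=j(u)$ and $y_u=y(z_j,a_j)$. We claim that
\begin{align}
|x_i-y_u|\le3\lambda,\quad t_{il}>0\quad&\Longrightarrow\quad|a_l|\le r,\label{loc1}\\
u'\in{\cal V}_1,\quad|y_{u'}-y_u|\le2\lambda\quad&\Longrightarrow\quad|u'-u|\le27\lambda .\label{loc2}
\end{align}
For any $l$, put $s=|z_l-z_j|$. Then (\ref{quiet}) gives $\eps|\xi_l-\xi_j|\le\theta(5\lambda^2+2s^2)$. In the situation of (\ref{loc1}) we have $|x_i-a_j|\le2r_0$, so (\ref{mono}) and (\ref{geo}) yield
\begin{align*}
0&\le\langle z_l-z_j,y_u-a_j\rangle+\langle z_l-z_j,x_i-y_u\rangle+\eps\langle\xi_l-\xi_j,x_i-a_j\rangle\\
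&\le-\tfrac14s^2+3\lambda s+\tfrac1{16}(5\lambda^2+2s^2).
\end{align*}
It follows that $s\le25\lambda$. Hence $|z_l-u|\le26\lambda$, which proves (\ref{loc1}). For (\ref{loc2}), take $l=j(u')$ and write
\[
a_l-a_j=(y_u-a_j)+(y_{u'}-y_u)-(y_{u'}-a_l).
\]
By (\ref{geo}) at $z_j$ and at $z_l$, we have $\langle z_l-z_j,a_l-a_j\rangle\le-s^2/4+2\lambda s$. The first inequality in (\ref{mono}), with $|a_l-a_j|\le2r_0$, again gives $s\le25\lambda$. This proves (\ref{loc2}).

\emph{Step 3: counting.} For $u\in{\cal V}_1$ choose $v(u)\in{\cal V}$ within distance $\lambda$ of $y_u$. By (\ref{loc2}) and separation, the map $u\mapsto v(u)$ is at most $C$-to-one. So is the map $v\mapsto j(v)$ on good sites. Let $I$ be the set of indices $j(v(u))$ with $u\in{\cal V}_1$ and $v(u)$ good. By (\ref{V1}),
\[
|I|\ge c_3\Lambda^{-k}M-C_3(Z+Z') .
\]
Fix $\Lambda$ large and then $\tau_p$ small. By Step 1, $|I|\ge c_3\Lambda^{-k}M/2$ with probability tending to one.

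If $i=j(v(u))\in I$, then $\eps|\xi_i|\le2\theta\lambda^2\le\lambda$. Hence $|x_i-y_u|\le3\lambda$ and $|x_i|\ge3r_0/8$. By (\ref{loc1}), $|x_i-a_l|\ge r_0/4$ for every $l$ with $t_{il}>0$. Consequently
\[
V_M\ge\frac{r_0^2}{16}\sum_{i\in I}w_i .
\]
The points $x_i$, $i\in I$, lie within distance $\lambda\to0$ of $S$, and $\int L\,d\mu_M\to\int L\,d\mu$ in probability. So with probability tending to one, $w_i\ge\min_S\rho/(2M)$ for all $i\in I$. This gives the lower bound, and Lemma \ref{lem:V} gives the last assertion.
\end{proof}

\begin{corollary}\label{cor:sharp}
Let $\eps_M\ge0$ tend to zero.
\begin{enumerate}
\item[(a)] Let the $z_j$ in (\ref{noise}) be independent samples from a nondegenerate prior on $S$. The ET method is consistent for all regular likelihoods if and only if $\eps_MM^{2/k}\to\infty$.
\item[(b)] The ET method is consistent for all $\mu\in{\cal P}_2$, all ensembles (\ref{noise}) and all regular likelihoods if and only if $\eps_MM^{2/(N-1)}\to\infty$.
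\item[(c)] For every $\delta>0$ there are a Gaussian likelihood and ensembles of independent, identically distributed members, with PDFs bounded by $\delta M^{2/(N-1)}$, such that (\ref{A}) holds and the ET method is inconsistent.
\end{enumerate}
\end{corollary}

\begin{proof}
Sufficiency in (a) and (b) follows from Theorems \ref{thm:manifold} and \ref{thm:main}. If $\eps_MM^{2/k}\le K$ along a subsequence, apply Theorem \ref{thm:fail} along it with $L(x)=\exp(-|x-y_0|^2/(2\sigma^2))$ and $y_0\in S$. The posterior variance is less than $\tau$ for small $\sigma$. This proves (a), and the uniform prior on the unit sphere gives (b). That prior satisfies $\mu(B(x,t))\le Ct^{N-1}$ for all $x$ and $t$. So the PDF of $z_j+\eps_M\xi_j$ is at most $C'/\eps_M$. For (c), take $\eps_M=KM^{-2/(N-1)}$ with $K=C'/\delta$.
\end{proof}

On the circle we can say exactly when the unperturbed method is consistent. We use the theorem of \citet{gangbo00} that two probability measures on a circle, both absolutely continuous with respect to arc length, have a unique optimal coupling for the cost $|x-y|^2$.

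\begin{theorem}\label{thm:circle}
Let the $x_j$ be independent samples from a nondegenerate prior on the unit circle $S\subset\R^2$. Let $L$ be regular, with $\rho(x)$ irrational for $\mu$-almost every $x$, and let $\gamma$ be the optimal coupling of $\mu$ and $\nu$. The following are equivalent: (a) the ET method is consistent; (b) $\langle x,y\rangle\ge0$ on the support of $\gamma$; (c) $\gamma$ is induced by a map.
\end{theorem}

\begin{proof}
The support of $\gamma$ lies in the graph of the subdifferential of a convex Lipschitz function $\phi$ \citep{villani09}. At $\mu$-almost every $x$ the restriction $\phi|_S$ is differentiable, so all $y\in\partial\phi(x)$ have the same tangential component. At most one such $y\in S$ has $\langle x,y\rangle\ge0$. Thus (b) implies (c). By Lemma \ref{lem:V}, (c) implies (a). Now assume (a), and suppose that the support contains a pair $(x_*,a_*)$ with $\langle x_*,a_*\rangle<0$.

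For $x\in S$ and $|a|\le1$, with $(x,a)$ near $(x_*,a_*)$, let $y=a+sx$ be the point where the ray from $a$ in direction $x$ leaves the disc. It depends continuously on $(x,a)$. At $(x_*,a_*)$ we have $s=2|\langle x_*,a_*\rangle|>0$, and the exit point $y_*\ne a_*$ satisfies $\langle x_*,y_*\rangle>0$. Take short arcs $A$ and $B$ centred at $x_*$ and $y_*$, ordered counterclockwise, such that increasing chords of $A$ and of $B$ have positive inner product. Take a small neighbourhood $U$ of $(x_*,a_*)$, and let $J=\{j:(x_j,a_j)\in U\}$. For $j\in J$ we may assume that $x_j\in A$, that $y_j=a_j+s_jx_j$ lies in the middle third of $B$, and that $s_j$ and $\dist(a_j,B)$ exceed a positive constant. By (a), $|J|\ge c_0M$ with probability tending to one, for some $c_0>0$.

The samples are almost surely distinct. For $j,j'\in J$ and $t_{il}>0$, (\ref{mono}) gives
\begin{equation}\label{order}
\langle x_l-x_j,x_i-y_j\rangle\ge\frac{s_j}2|x_l-x_j|^2,\qquad
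\langle x_{j'}-x_j,y_{j'}-y_j\rangle\ge\frac{s_j}2|x_{j'}-x_j|^2 .
\end{equation}
Let $x_i\in B$ and $l\ne j$. If $B$ and $U$ are small enough, the first inequality forces $x_l\in A$. It then shows that $x_i$ lies strictly on the same side of $y_j$ as $x_l$ does of $x_j$. The second shows that $x_j\mapsto y_j$ is increasing and shrinks distances by at most a constant factor.

For $j,j'\in J$ with $x_j<x_{j'}$, put $I=\{i:y_j<x_i<y_{j'}\}$. The members of $I$ receive mass only from indices $l$ with $x_j\le x_l\le x_{j'}$. An index $l$ with $x_j<x_l<x_{j'}$ sends no mass to other points of $B$. Writing $m_l=\sum_{i:x_i\in B}p_{il}$, we get
\[
\Bigl|M\sum_{i\in I}w_i-\sum_{x_j<x_l<x_{j'}}m_l\Bigr|\le m_j+m_{j'} .
\]
Let $v_l=\sum_ip_{il}|x_i-a_l|^2$, so that $\sum_lv_l=MV_M$. Then $m_j\le Cv_j$ and $m_{j'}\le Cv_{j'}$. For the intermediate indices, $m_l(1-m_l)\le Cv_l$, because the middle third of $B$ has positive distance from $S\setminus B$. Therefore
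\begin{equation}\label{integer}
\dist\Bigl(M\sum_{i\in I}w_i,\mathbb Z\Bigr)\le C\sum_{x_j\le x_l\le x_{j'}}v_l .
\end{equation}

Divide $S$ into $\lfloor M/\Lambda\rfloor$ equal cells. By binomial tail bounds and Markov's inequality, the following holds for large $M$ with probability at least $3/4$. At most $\beta(\Lambda)M/\Lambda$ cells are empty, and at most $\beta(\Lambda)M$ samples lie in cells with more than $C\Lambda$ samples. Here $\beta(\Lambda)\to0$ as $\Lambda\to\infty$. For large $\Lambda$, the points indexed by $J$ thus meet at least $c_0M/(2C\Lambda)$ cells. Select one of these points from every $b$th such cell, with $b$ a large constant independent of $\Lambda$. Consecutive selected indices give $m\ge c_1M/\Lambda$ disjoint arcs $(y_j,y_{j'})$, each containing a whole cell, with $c_1$ independent of $\Lambda$.

Fix $\Lambda$ so large that $I\ne\emptyset$ for at least $m/2$ of these arcs. At most $(1+2\pi)M/n_0$ arcs have $|I|>n_0$ or length greater than $n_0/M$. So for a large constant $n_0$, at least $m/4$ arcs have $1\le|I|\le n_0$ and length at most $n_0/M$. On these arcs $M\sum_{i'\in I}w_{i'}-|I|\rho(x_i)\to0$ in probability, uniformly over the arcs and over $i\in I$. The set
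\[
\{x:\dist(n\rho(x),\mathbb Z)\le2\eta\mbox{ for some }1\le n\le n_0\}
\]
has $\mu$-mass tending to zero with $\eta$. For a small fixed $\eta>0$, it contains at most $c_1M/(8\Lambda)$ samples with probability tending to one. Then the left side of (\ref{integer}) exceeds $\eta$ for at least $m/8$ arcs. Summing over them gives $\eta m/8\le2CMV_M$ with probability at least $1/2$ for all large $M$. This contradicts Lemma \ref{lem:V}.
\end{proof}

\section{Application to sequential data assimilation} \label{sec5}

Let $F:\R^N\to\R^N$ be the flow map of a model over one observation interval. We assume that $F$ is continuous and that $|F(x)|\le C(1+|x|)$. Given $\pi_0\in{\cal P}_2$ and regular likelihoods $L_1,L_2,\ldots$, the exact filter is $\pi_n\propto L_n\,F_\#\pi_{n-1}$, where $F_\#$ denotes the push-forward. Start from any ensemble $\{a_j^0\}$ whose empirical measure converges to $\pi_0$ in $W_2$ in probability. At step $n$, form
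\[
x_j^n=F(a_j^{n-1})+\eps_M\xi_j^n
\]
with fresh standard Gaussian vectors, and obtain $\{a_j^n\}$ by the ET method with likelihood $L_n$. The noise is part of the algorithm only; the exact filter refers to the deterministic model.

\begin{corollary}\label{cor:filter}
Let $\eps_M\to0$. The convergence
\[
W_2\Bigl(\frac1M\sum_j\delta_{a_j^n},\pi_n\Bigr)\to0\quad\mbox{in probability, for every }n,
\]
holds for all such models, initial laws, initial ensembles and likelihoods if and only if $\eps_MM^{2/(N-1)}\to\infty$.
\end{corollary}

\begin{proof}
The map $F_\#$ is continuous in $W_2$, since composition with $F$ preserves continuity and quadratic growth. Sufficiency follows by induction on $n$ from Corollary \ref{cor:sharp}(b), with $z_j=F(a_j^{n-1})$. For necessity, take $F$ to be the identity and $n=1$.
\end{proof}

For the Lorenz-63 model used by \citet{reich13}, whose flow has linear growth, any noise level with $M^{-1}\ll\eps_M\ll1$ therefore suffices. This covers every initial law on the attractor.

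\medskip
{\sc Example.} {\it The planar system $\dot r=r(1-r^2)$, $\dot\vartheta=1$ has the unit circle as a stable limit cycle. Draw the initial ensemble independently from the uniform law on this circle, and observe the state with Gaussian error of covariance $\sigma^2I$. For an observed value $y_0\ne0$, the first posterior has density proportional to $e^{\kappa\cos\vartheta}$, where $\kappa=|y_0|/\sigma^2$ and $\vartheta$ is measured from $y_0$. The level sets of this density are finite, so Theorem \ref{thm:circle} applies. Under its condition (b), the arc $|\vartheta|\le\pi/4$ can receive mass only from the arc $|\vartheta|\le3\pi/4$, which has prior mass $3/4$. Hence the unperturbed filter is inconsistent at the first step as soon as the smaller arc has posterior mass above $3/4$. Quadrature gives a mass of about $0.79$ already for $\kappa=3$. There is then no optimal map. Nevertheless, by Corollary \ref{cor:filter}, any noise level with $M^{-2}\ll\eps_M\ll1$ makes the filter consistent at every step.}

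\section{Conclusions}

The ET method does not need a limiting optimal map. It is consistent for arbitrary priors as long as the ensemble is not too concentrated at the scale $M^{-2/(N-1)}$, and this scale cannot be improved. On a closed $k$-dimensional manifold the critical noise level is $M^{-2/k}$. At or below that level, sufficiently informative observations cause a loss of posterior variance that persists as $M\to\infty$.

Some questions remain. Our thresholds concern consistency for all likelihoods. The constant $\tau$ in Theorem \ref{thm:fail} depends on $K$, and we have not determined the threshold for each fixed likelihood. We also do not know whether the equivalence of (a) and (c) in Theorem \ref{thm:circle} extends to manifolds of higher dimension. Finally, Corollary \ref{cor:filter} concerns fixed times, and bounds uniform in time would require a stability analysis of the filter.

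\end{document}
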